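\documentclass{llncs}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\A{{\mathcal{A}}}
\def\dist{\mathrm{dist}}
\def\eps{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}:}
\def\fin{\hfill$\square$}

\title{$K$-means and partial $K$-means on a fixed set of lines: three lines are polynomial, four can be NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Min-Sum-of-Square Clustering (MSSC, or $K$-means) is polynomial on a line and NP-hard in the plane. We locate the transition for data lying on several lines, the centroids being free and $K$ being part of the input. Unweighted MSSC is strongly NP-hard for points on the four lines $x=0$, $x=1$, $y=0$, $y=1$. On any three fixed lines, MSSC is polynomial, and so is its weighted partial variant with $M$ outliers (PMSSC). Both results are cases of a dichotomy for all finite sets of rational lines in the plane. If the reflections in the lines form a cycle that we call a spiral, MSSC is strongly NP-hard. Otherwise, optimal solutions have a generalized interval property, and dynamic programming solves weighted PMSSC in polynomial time, with an exponent depending on the lines. We also prove that PMSSC is polynomial on every fixed rational polygonal curve, and that MSSC is NP-hard on chains that miss the definition of a Pareto front by an arbitrarily small angle.

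\vskip 0.15cm
\noindent\textbf{Keywords}: Optimization; Clustering; $K$-means; Outliers; Line arrangements; Dynamic Programming; Complexity
\end{abstract}

\section{Introduction}

Min-Sum-of-Square Clustering (MSSC), or $K$-means, asks for $K$ centers minimizing the sum of squared distances from $N$ points to their nearest center. In dimension one (1D), optimal clusters are intervals, and Dynamic Programming (DP) solves MSSC in polynomial time \cite{wang,gronlund}, now $O(N\log N)$ \cite{chi}. In the plane, MSSC is NP-hard \cite{mahajan,vattani}. The best exact planar algorithms that we know of run in time $N^{O(K/(\log K)^{2/3})}$ \cite{bai1} and $2^{O(\sqrt N\log^3N)}$ \cite{bai2}.

Dupin and Nielsen \cite{source} introduced Partial MSSC (PMSSC), in which $M$ outliers may be discarded. They solved the unweighted 1D case by DP and left the weighted one open; Yu and Jin \cite{yu} proved it polynomial. Dupin and Nielsen also proposed to carry the DP over to planar Pareto fronts, which are point sets lying on a monotone curve. Behind this proposal is a general question. Is MSSC easy on a line because the data are one-dimensional, or because the ambient space is?

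This paper answers the question when the data lie on a fixed finite set $\A$ of lines in the plane. The centers are unrestricted, and one cluster may take points from several lines.
\begin{itemize}
\item[$\bullet$] If $\A$ has a \emph{spiral}, an explicit cycle of reflections, unweighted MSSC is strongly NP-hard on $\A$. The four lines supporting a square have a spiral.
\item[$\bullet$] If $\A$ has no spiral, weighted PMSSC is polynomial on $\A$. This covers every set of three lines, and any fixed number of generic lines.
\end{itemize}
To our knowledge, no hardness result for MSSC was known on a bounded number of lines, and no polynomial algorithm had been given for points on two or more lines.

Section~2 fixes the notation and defines spirals. Section~3 gives the NP-hardness result. Section~4 establishes the optimality properties that replace interval clustering, and Section~5 derives the DP algorithm. Section~6 discusses earlier work and Pareto fronts, and Section~7 concludes. All proofs are in the Appendix.

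\section{Problem statement and notation}

Let $\A$ be a set of $m$ lines of $\RR^2$ with rational equations. Unless stated otherwise, $\A$ is fixed and constants may depend on it. An instance on $\A$ consists of a set $E$ of $N$ distinct rational points on these lines, rational weights $w(x)>0$, and integers $K\geqslant1$ and $0\leqslant M<N$. PMSSC is the problem
\begin{equation}\label{pmssc}
\min_{C\subset\RR^2,\ |C|\leqslant K}\ \ \min_{E'\subset E,\ |E\setminus E'|\leqslant M}\ \ \sum_{x\in E'}w(x)\,\dist(x,C)^2 .
\end{equation}
MSSC is the case $M=0$, and the unweighted case is $w\equiv1$.

A \emph{vertex} is an intersection point of two lines of $\A$. The reflection in a line $\mu$ is denoted by $\sigma_\mu$. Fix an open disc $\Delta$, centered at the origin, that contains all the vertices and meets all the lines. Outside $\Delta$, the lines form $2m$ disjoint \emph{rays}. They are directed outwards and cyclically ordered counter-clockwise. When a ray is reflected, or when we speak of its left and right sides, it is identified with its directed supporting line.

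A line $\ell\in\A$ is \emph{braced} if, in orthonormal coordinates making $\ell$ vertical, $\A$ contains either a second vertical line, or both a line of positive slope and a line of negative slope.

\begin{definition}
Let $r\neq r'$ be rays with $\sigma_\mu r=r'$, where $\mu\in\A$. Then $r\to r'$ is a \emph{step} with \emph{mirror} $\mu$ in the following three cases.
\begin{itemize}
\item[$\bullet$] \emph{Strip}, of angle $0$: $r'$ has the direction of $r$ and lies on its left.
\item[$\bullet$] \emph{Wedge}, of angle $\theta\in(0,\pi)$: the direction of $r'$ is that of $r$ turned counter-clockwise by $\theta$.
\item[$\bullet$] \emph{Fold}, of angle $\pi$: $r$ and $r'$ are the two rays of a braced line perpendicular to $\mu$.
\end{itemize}
Consider a closed sequence of steps $r_1\to\dots\to r_q\to r_1$ whose angles sum to $2\pi$. The product of its reflections translates the line of $r_1$ along itself by some $s\in\RR$. The sequence is a \emph{spiral} if $s\neq0$.
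\end{definition}

The \emph{region} of a step $r\to r'$ is the open set lying on the left of $r$ and on the right of $r'$. The angles of a closed sequence sum to $2\pi$ exactly when it goes once around the cyclic order. The rays of a spiral are therefore distinct, and the existence of a spiral is decided by a finite enumeration.

\begin{example}\label{ex:square}
Take the lines $x=0$, $x=1$, $y=0$, $y=1$. The first is braced by the second. Folding it in $y=0$ and then in $y=1$ maps $y$ to $y+2$. This is a spiral.
\end{example}

\section{NP-hardness in the presence of a spiral}\label{sec:hard}

Let $\mathcal T$ be the triangular lattice. Its nodes are the integer pairs $(j,i)$ with $i\equiv j \pmod 2$, and $(j,i)$ is joined to $(j,i+2)$ and to $(j+1,i\pm1)$.

\begin{lemma}\label{lem:vc}
It is NP-hard to decide whether a subgraph $G$ of $\mathcal T$, not necessarily induced, has a vertex cover of size $k$. One may assume that $G$ has $n\geqslant k$ nodes, all with $1\leqslant i,j\leqslant n$.
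\end{lemma}

The reduction places the rows of $G$ on successive rays of a spiral. A point on a mirror is equally far from two consecutive rows, so it can represent an edge between them. As $s\neq0$, each turn arrives at an unused part of the ray. A fold is simulated by a wedge of angle almost $\pi$, obtained by pulling the centroids slightly off their line.

We use a parameter $\eps=n^{-a}$, where $a$ is a large constant. The notation $O^*$ hides factors that are polynomial in $n$ and independent of $a$.

\paragraph{Rows.} Extend the spiral periodically, step $j$ being $r_j\to r_{j+1}$ with mirror $\mu_j$. Let $\kappa\in(0,1]$ be a constant smaller than $|s|$ and than the distance between any two rays. Put $h=\kappa/(10(n+1))$ and $d=h/(10n)$. Let $a_1(t)$ parametrize the directed line $r_1$ at unit speed, and let $a_{j+1}=\sigma_{\mu_j}\circ a_j$, so that $a_{j+q}(t)=a_j(t+s)$. \emph{Row} $j$ is the segment $a_j([0,\kappa/10])$. Choose $a_1(0)$ so that rows $0,\dots,n+1$ lie on their rays, at a distance from $\Delta$ between a large constant and $O(n)$. Distinct rows are at distance at least $0.9\kappa$.

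\begin{lemma}\label{lem:pyth}
Let step $j$ be a strip or a wedge, and $t\in[0,\kappa/10]$. Let $p_j(t)$ be the point of $\mu_j$ that projects orthogonally on $r_j$ at $a_j(t)$, and $D=|p_j(t)-a_j(t)|$. Then
\[
|p_j(t)-a_j(t')|^2=|p_j(t)-a_{j+1}(t')|^2=D^2+(t-t')^2 ,
\]
and every point of another row is at squared distance at least $D^2+\kappa^2/2$ from $p_j(t)$.
\end{lemma}

\paragraph{Helper lines.} For each line $\ell$ that is folded in the spiral, we choose a \emph{helper side}. For each of its two rays, we also choose a \emph{helper line} of $\A$, which the normals to the rows of this ray meet on the helper side. If the spiral consists of two folds, this is possible because $\ell$ is braced. Otherwise, the steps just before and just after the fold $r\to r'$ of $\ell$ are not folds. We then take their mirrors as helper lines; both are met on the right of $r$.

\paragraph{Sites.} A node $u=(j,i)$ has two \emph{base points} $b_u^\pm=a_j(ih\pm d)$. Its two \emph{ports} $u^\pm$ are obtained from $b_u^\pm$ by the following moves, all perpendicular to $r_j$.
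\begin{itemize}
\item[$\bullet$] If step $j$ is a fold, $u^+$ moves towards its region by $\eps\,\dist(b_u^+,\mu_j)$. If step $j-1$ is a fold, $u^-$ moves towards its region by $\eps\,\dist(b_u^-,\mu_{j-1})$. Such a port is said to \emph{face} the fold.
\item[$\bullet$] All the ports of a folded line then move by $\eps\Xi$ towards its helper side. Here $\Xi=O(n)$ is at least twice each of the distances to a mirror used above.
\end{itemize}
Let $u^0$ be the midpoint of $u^+$ and $u^-$. The points $u^+,u^-,u^0$ are the \emph{sites}.

\paragraph{Node points.} Put $\omega_u=4d^2/|u^+-u^-|^2=1+O^*(\eps)$. Each port is represented by data points that have total weight $\omega_u$ and whose centroid is the port. If the line is not folded, we use the base point alone. Otherwise we use the base point and a \emph{helper point}, located where the normal at the base point meets the helper line. The weight of a helper point is positive and $O^*(\eps)$.

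\paragraph{Edge points.} For each edge $e$ of $G$, we add the point $p_e$ of the next lemma, with weight $\eps^6$.

\begin{lemma}\label{lem:witness}
For each edge $e=uv$, one can construct a number $\beta_e$ and a point $p_e$ on a line of $\A$, with $|p_e|=O^*(1/\eps)$, such that the following holds up to errors $O^*(\eps)$. The squared distance from $p_e$ to the nearer port of $u$ is $\beta_e$, and likewise for $v$. Its squared distance to any site that is not a port of $u$ or $v$ is at least $\beta_e+d^2$.
\end{lemma}

Set $K=n+k$ and $M=0$. For a set $S$ of $k$ nodes, let $C_S=\{u^+,u^-:u\in S\}\cup\{u^0:u\notin S\}$. Let $\Phi_0$ be the cost of sending every node point to its own port, and $\Phi=\Phi_0+2d^2(n-k)$.

\begin{proposition}\label{prop:value}
The optimal value of this instance is
\[
\Phi+\eps^6\Big(\min_{|S|=k}\sum_e\dist(p_e,C_S)^2+O^*(\eps)\Big).
\]
\end{proposition}

\begin{theorem}\label{thm:hard}
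If $\A$ has a spiral, unweighted MSSC on $\A$ is strongly NP-hard. In particular, this holds for the four lines $x=0$, $x=1$, $y=0$, $y=1$.
\end{theorem}

\section{Optimality properties, generalized interval clustering}\label{sec:struct}

In this section, $C$ is an optimal solution of (\ref{pmssc}) with as few centers as possible.

\subsection{Traces and width}

Take $\mu\in\A$ as the $x$-axis. The functions $t\mapsto|(t,0)-c|^2-t^2$, for $c\in C$, are affine. Choose one center for each piece of their lower envelope. This gives the \emph{trace} $c_1,c_2,\dots$ of $\mu$, with breakpoints $p_1<p_2<\dots$ on $\mu$. The pairs $c_ic_{i+1}$ are the \emph{edges} of the trace. The open disc centered at $p_i$ with $c_i$ and $c_{i+1}$ on its boundary contains no center. An edge $cc'$ \emph{meets level $\theta$} of a function $f$ if $\theta$ lies between $f(c)$ and $f(c')$, bounds included.

\begin{lemma}\label{lem:trace}
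The abscissa increases strictly along the trace. For $o\in\mu$, the sequence $|c_i-o|$ first decreases and then increases, and at most four edges meet any one of its levels.
\end{lemma}

Allot each point of $E$ to one line containing it, and then to the center $c_i$ of that trace whose interval $(p_{i-1},p_i]$ contains it. The points allotted to $c$ form its \emph{block}. Those retained by a fixed optimal set $E'$ form its \emph{cluster}. By the choice of $C$, the cluster of $c$ is not empty and has centroid $c$.

We say that $C$ has \emph{width} at most $b$ if it can be ordered so that at most $b$ edges, over all the traces, leave any prefix. The union of the blocks of a prefix then consists of at most $b+m$ intervals of the lines. For one line the width is at most $1$, which is the usual interval property.

\begin{proposition}\label{prop:pencil}
If the $m$ lines are concurrent or parallel, $C$ has width at most $4m$.
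\end{proposition}

\subsection{Local structure of optimal solutions}

From now on $m\geqslant2$. Proposition~\ref{prop:pencil} does not use optimality, but the general case does. The next lemma shows that two close centers must be much closer to the data than to each other.

\begin{lemma}\label{lem:pin}
Let $c\neq c'$ be centers, $\delta=|c-c'|$, $D\geqslant\sqrt{2m}\,\delta$, and let $Q$ be convex. Suppose that the cluster of $c$ is the disjoint union of a subset of $Q$ and of at most $m$ groups whose centroids are at distance at least $D$ from $c$. Then $\dist(c,Q)\leqslant2m\delta^2/D$.
\end{lemma}

Our bounds are proved by contradiction, from a sequence of instances and optimal solutions along which some count tends to infinity. The symbols $o$, $O$, $\Omega$ and the word ``unbounded'' refer to such a sequence, and we pass to subsequences freely.

Let $\ell(c)$ be a line of $\A$ nearest to $c$, and let $D(c)$ be the distance from $c$ to the union of the other lines. Since $\A$ is fixed,
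\begin{equation}\label{eq:D}
D(c)=\Omega\big(\min(1,\dist(c,\text{vertices}))\big).
\end{equation}
An \emph{annulus of width $T$} is a set $\{R\leqslant|x|\leqslant R+T\}$ with $R\geqslant0$.

\begin{lemma}\label{lem:fine}
(a) If $c\neq c'$ are centers with $|c-c'|=o(D(c))$, both are within $o(|c-c'|)$ of $\ell(c)$. In particular, $c'-c$ is asymptotically parallel to $\ell(c)$.

(b) For fixed $T$, the centers lying in an annulus of width $T$ are covered by $O(1)$ unit discs.
\end{lemma}

A \emph{run} is a sequence of consecutive centers of the trace of a line $\mu$. Write $\sigma=\sigma_\mu$. Once a closed side of $\mu$ is chosen, $\hat c$ denotes the one of $c$ and $\sigma c$ that lies on this side.

\begin{lemma}\label{lem:run}
Let $F$ be a set of unboundedly many edges of the trace of $\mu$, with ends in an annulus of fixed width. There are a run containing unboundedly many edges of $F$, a side of $\mu$ and a point $z$ such that all the $\hat c$ of the run are within $o(1)$ of $z$, and one of the following holds.
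\begin{itemize}
\item[(i)] $\dist(z,\mu)\to0$.
\item[(ii)] $\dist(z,\mu)=\Omega(1)$. For two fixed orthogonal unit vectors $v$ and $e$, all the $\hat c_{i+1}-\hat c_i$ have direction $v+o(1)$ and all the $p_i-z$ have direction $e+o(1)$. Either $\hat c=c$ throughout the run, or the run changes side unboundedly often.
\end{itemize}
Suppose moreover that the run stays at distance $\Omega(1)$ from the vertices. Then the $\hat c$ are within $o(1)$ of a line $\ell\in\A$, and their projections on $\ell$ are strictly monotone. We have $\ell(c)=\ell$ if $\hat c=c$, and $\ell(c)=\sigma\ell$ otherwise. In case (i), $\ell=\mu$.
\end{lemma}

\subsection{Bounded width}

\begin{lemma}\label{lem:grid}
For any $\eta>0$, each $\ell\in\A$ carries a two-sided arithmetic progression $Z_\ell$ of spacing at most $\eta$, called its \emph{grid}, with the following properties for all $\mu\in\A$.
\begin{itemize}
\item[(G1)] If $O$ is a vertex, each of the points $O$ and $\sigma_\mu O$ that lies on $\ell$ belongs to $Z_\ell$.
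\item[(G2)] If $\sigma_\mu\ell=\ell'\in\A$, then $\sigma_\mu Z_\ell=Z_{\ell'}$.
\end{itemize}
\end{lemma}

We fix $\eta$ such that distinct parallel lines of $\A$ are at least $10\eta$ apart, and set $\tau(c)=\dist(c,Z_{\ell(c)})$. Sorting by $\tau$ sweeps all the grid intervals simultaneously, in a way compatible with the reflections.

\begin{proposition}\label{prop:annulus}
For every $\A$ and every fixed $T$, only $O(1)$ edges have both ends in a given annulus of width $T$ and meet a given level of $\tau$.
\end{proposition}

It remains to separate consecutive annuli by few edges. This is the only place where spirals matter.

\begin{proposition}\label{prop:cut}
If $\A$ has no spiral, there are constants $R_1,T_1$ and a function $\rho$ on $C$ with $|\rho(c)-|c||\leqslant T_1$ such that, for each $R\geqslant R_1$, only $O(1)$ edges $cc'$ satisfy $\rho(c)<R\leqslant\rho(c')$.
\end{proposition}

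\begin{proposition}\label{prop:width}
If $\A$ has no spiral, there is a constant $b(\A)$ such that $C$ has width at most $b(\A)$ for every instance of weighted PMSSC on $\A$.
\end{proposition}

\section{DP polynomial algorithm in the absence of a spiral}

For $P\subset E$, let $\gamma(P,j)$ be the optimal cost of $P$ with one center and at most $j$ outliers. It is $0$ when $|P|\leqslant j$.

\begin{lemma}\label{lem:gamma}
$\gamma(P,j)$ is computable in polynomial time.
\end{lemma}

A set $X\subset E$ is \emph{$b$-simple} if it separates at most $b$ pairs of points that are consecutive among those allotted to the same line. There are at most $2^m(N+1)^b$ such sets. They replace the prefixes $\{x_1,\dots,x_i\}$ of the 1D algorithm.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1:} DP algorithm for weighted PMSSC with width $b$\\
\hline
\quad enumerate the family $\mathcal X$ of $b$-simple sets\\
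\quad for all $j$, set $O_{\emptyset,0,j}:=0$, and $O_{X,0,j}:=+\infty$ if $X\neq\emptyset$\\
\quad \textbf{for} $k=1$ to $K$\\
\qquad \textbf{for} $X\in\mathcal X$ and $j=0$ to $M$\\
\qquad\quad $O_{X,k,j}:=\min\{O_{Y,k-1,j-j'}+\gamma(X\setminus Y,j')\ :\ Y\in\mathcal X,\ Y\subseteq X,\ 0\leqslant j'\leqslant j\}$\\
\qquad \textbf{end for}\\
\quad \textbf{end for}\\
\textbf{return} $O_{E,K,M}$ and the clusters found by backtracking\\
\hline
\end{tabular}
\end{center}

\begin{proposition}\label{prop:dp}
Algorithm 1 runs in time $4^m(N+1)^{2b}$ times a polynomial in the input length. It is exact whenever some optimal solution has width at most $b$.
\end{proposition}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\A$ be a fixed finite set of rational lines. If $\A$ has no spiral, weighted PMSSC on $\A$ is solvable in polynomial time, with $K$ and $M$ part of the input. Otherwise it is strongly NP-hard, already with unit weights and $M=0$.
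\end{theorem}

\begin{corollary}\label{cor}
Weighted PMSSC is polynomial for points lying on:
\begin{itemize}
\item[(a)] any three fixed rational lines;
\item[(b)] any fixed set of rational lines, no two perpendicular, in which no line reflects a second one onto a third;
\item[(c)] any fixed finite union of segments with rational endpoints;
\item[(d)] a bounded number of concurrent or parallel lines given in the input, and in particular any two lines.
\end{itemize}
\end{corollary}

Unless $\mathrm P=\mathrm{NP}$, four is therefore the least size of a fixed set of lines on which MSSC is NP-hard.

\section{Discussions}

\subsection{Relations with state of the art results}

Theorem~\ref{thm:hard} strengthens the planar NP-hardness of \cite{mahajan,vattani}. The positive half of Theorem~\ref{thm:main} contains the polynomiality results of \cite{source,yu} as its case $m=1$. The dichotomy also shows that, on a fixed set of lines, weights and outliers never turn a polynomial case into a hard one. A result comparable to Corollary~\ref{cor}(d) is known for the traveling salesman problem on parallel lines \cite{rote}.

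Several ingredients have precedents. Encoding Vertex Cover by points equidistant from two possible centers is used in \cite{bane}, for prescribed candidate centers. Cutting the Voronoi diagram of an unknown optimum is the method of \cite{marx,bane}. The exchange in Lemma~\ref{lem:pin}, which merges two close clusters and reuses the freed center, also appears in \cite{bai2}, where it bounds the overlap of cluster balls. Lemma~\ref{lem:gamma} is the planar form of the enumeration of cost rankings in \cite{yu}. The spiral criterion, the fold construction and the bound on the width are the new elements.

\subsection{Chains close to a Pareto front}

Call $x_1,\dots,x_N$ an \emph{$\alpha$-chain} if all the vectors $x_j-x_i$ with $i<j$ lie in one open cone of aperture $\alpha$. Up to a rotation, planar Pareto fronts are exactly the $\pi/2$-chains. On such fronts, $K$-medoids is polynomial \cite{medoids}, and a DP algorithm for MSSC was conjectured to be exact \cite{meta}. We do not address this conjecture. However, the reduction of Section~\ref{sec:hard} shows that no exact polynomial algorithm can tolerate a larger angle, unless $\mathrm P=\mathrm{NP}$.

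\begin{theorem}\label{thm:chain}
For every fixed $\alpha>\pi/2$, unweighted MSSC is strongly NP-hard on $\alpha$-chains.
\end{theorem}

\section{Conclusions and perspectives}

One-dimensional data are not enough to make $K$-means tractable, since four fixed lines already give an NP-hard problem. On a fixed set of lines, spirals are the only source of hardness. Without them, interval clustering survives in the form of bounded width, and DP solves the problem with weights and outliers.

The constant $b(\A)$ comes from a compactness argument. We have no explicit value for it outside Proposition~\ref{prop:pencil}, so Theorem~\ref{thm:main} is a classification and does not yet give a practical algorithm. For the same reason, the complexity remains open for three lines given in the input. Fixed algebraic curves, and lines of $\RR^3$, are the next cases to classify.

\begin{thebibliography}{99}
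\bibitem{bai2} T.~Bai, J.~W. Bjerde, F.~V. Fomin, Y.~H. More, and X.~Xu. The blessing of low dimensionality for $(k,z)$-clustering. arXiv:2612.27002, 2026.
\bibitem{bai1} T.~Bai, F.~V. Fomin, and X.~Xu. Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.
\bibitem{chi} S.~Chi and J.~Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
\bibitem{bane} V.~Cohen-Addad, A.~de Mesmay, E.~Rotenberg, and A.~Roytman. The bane of low-dimensionality clustering. In \emph{SODA}, 2018.
\bibitem{source} N.~Dupin and F.~Nielsen. Partial $K$-means with $M$ outliers: mathematical programs and complexity results. In \emph{OLA 2023}, CCIS 1824. Springer, 2023.
\bibitem{meta} N.~Dupin, F.~Nielsen, and E.-G. Talbi. Dynamic programming heuristic for $k$-means clustering among a 2-dimensional Pareto frontier. In \emph{META}, 2018.
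\bibitem{medoids} N.~Dupin, F.~Nielsen, and E.-G. Talbi. $k$-medoids and $p$-median clustering are solvable in polynomial time for a 2d Pareto front. arXiv:1806.02098, 2018.
\bibitem{eos} H.~Edelsbrunner, J.~O'Rourke, and R.~Seidel. Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM J. Comput.}, 15(2), 1986.
\bibitem{gj} M.~R. Garey and D.~S. Johnson. The rectilinear Steiner tree problem is NP-complete. \emph{SIAM J. Appl. Math.}, 32(4), 1977.
\bibitem{gronlund} A.~Gr{\o}nlund, K.~G. Larsen, A.~Mathiasen, J.~S. Nielsen, S.~Schneider, and M.~Song. Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.
\bibitem{mahajan} M.~Mahajan, P.~Nimbhorkar, and K.~Varadarajan. The planar $k$-means problem is NP-hard. \emph{Theoret. Comput. Sci.}, 442, 2012.
\bibitem{marx} D.~Marx and M.~Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In \emph{ESA}, 2015.
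\bibitem{rote} G.~Rote. The $N$-line traveling salesman problem. \emph{Networks}, 22(1), 1992.
\bibitem{valiant} L.~G. Valiant. Universality considerations in VLSI circuits. \emph{IEEE Trans. Comput.}, 30(2), 1981.
\bibitem{vattani} A.~Vattani. The hardness of $k$-means clustering in the plane. Manuscript, 2009.
\bibitem{wang} H.~Wang and M.~Song. Ckmeans.1d.dp: optimal $k$-means clustering in one dimension by dynamic programming. \emph{The R Journal}, 3(2), 2011.
\bibitem{yu} J.~Yu and B.~Jin. Exact polynomial-time algorithms for weighted partial $K$-means with individual exclusion costs. arXiv:2612.05325, 2026.
\end{thebibliography}

\section*{Appendix: proofs}

\subsection*{Hardness results}

\pf{Lemma \ref{lem:vc}} Vertex Cover is NP-hard on planar graphs of maximum degree $3$ \cite{gj}. Such a graph can be drawn, in polynomial time, in a square grid of polynomial size, its edges being internally disjoint grid paths \cite{valiant}. Refine the grid by a factor $6$, and view $\mathcal T$ as the square grid with parallel diagonals added. If a path has an odd number of inner nodes, take a unit edge in the middle of one of its refined grid edges, and replace it by the two other sides of a lattice triangle. The paths remain internally disjoint, and every original edge is now subdivided an even number of times. Subdividing an edge twice increases the minimum size of a vertex cover by exactly one. Adding isolated nodes gives the last statement. \fin

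\pf{Lemma \ref{lem:pyth}} Let $p=p_j(t)$. The equalities follow from Pythagoras' theorem and from $\sigma_{\mu_j}p=p$. Let $b$ lie on another row. If $b$ is outside the region of the step, it lies on or beyond one of the two bounding lines. Then $(p-a)\cdot(b-a)\leqslant0$ for $a=a_j(t)$ or for $a=a_{j+1}(t)$, so that $|p-b|^2\geqslant D^2+|b-a|^2\geqslant D^2+\kappa^2/2$. No ray of the spiral is strictly between $r_j$ and $r_{j+1}$. The only remaining case is thus a strip, with $b$ on a ray of the opposite direction. There $D$ is a constant, and the bound holds because the rows are far from $\Delta$. \fin

\pf{Lemma \ref{lem:witness}} The sites of $(j,i)$ are within $O^*(\eps)$ of $a_j(ih\pm d)$ and $a_j(ih)$. For an edge from $(j,i)$ to $(j,i+2)$, take $p_e=a_j((i+1)h)$ and $\beta_e=(h-d)^2$. Up to $O^*(\eps)$, the sites that are not ports of its ends are at squared distance at least $h^2\geqslant\beta_e+d^2$.

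Now let $u=(j,i)$, $v=(j+1,i\pm1)$ and $t=(i\pm\frac12)h$. If step $j$ is a strip or a wedge, take $p_e=p_j(t)$ and $\beta_e=D^2+(h/2-d)^2$. The claim follows from Lemma~\ref{lem:pyth}, as $h^2/4\geqslant(h/2-d)^2+d^2$.

Let step $j$ be a fold of $\ell$. Take $\mu_j$ as the $x$-axis, oriented towards the region of the fold. As the $y$-axis, take the translate of $\ell$ by $\eps\Xi$ towards its helper side. The ports facing the fold then satisfy $x=\eps|y|$. The other ports of $\ell$ have $x\leqslant0$. So do the sites of the other rays of the spiral, since these rays lie outside the region and at positive distance from $\ell$. The midpoints on $\ell$ have $x\leqslant\eps(|y|+d)/2$. Hence every site that is not a facing port satisfies $x\leqslant\frac23\eps|y|$.

Put $\lambda=\dist(a_j(t),\mu_j)\geqslant1$ and $p_e=(\lambda/\eps,0)\in\mu_j$. For a site $(x,y)$,
\[
|p_e-(x,y)|^2-(\lambda^2/\eps^2-\lambda^2)=y^2-2\lambda x/\eps+\lambda^2+x^2 .
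\]
The right-hand side is $(|y|-\lambda)^2+O^*(\eps^2)$ for a facing port. For any other site it is at least $y^2-\frac43\lambda|y|+\lambda^2\geqslant\frac59$. The facing ports $u^+$ and $v^-$ both have $||y|-\lambda|=h/2\mp d$. All the other facing ports have $||y|-\lambda|\geqslant3h/2-d$; in other rows this follows from $|s|>\kappa$. So $\beta_e=\lambda^2/\eps^2-\lambda^2+(h/2\mp d)^2$ is suitable. \fin

\pf{Proposition \ref{prop:value}} Sending the points of a port $z$ of $u$ to a center $c$ costs their share of $\Phi_0$ plus $\omega_u|z-c|^2$. By the choice of $\omega_u$, sending both ports of $u$ to $c$ costs their share of $\Phi_0$ plus $2d^2+2\omega_u|u^0-c|^2$. Hence $C_S$ costs at most $\Phi+\eps^6\sum_e\dist(p_e,C_S)^2$. This proves the upper bound. It also shows that the optimum is at most $\Phi+O^*(\eps^4)$, which is $2d^2(n-k)+O^*(\eps)$.

Let $C$ be optimal. Base points have weight $1+O^*(\eps)$, so each is within $2d\sqrt n\leqslant h/5$ of its nearest center. Base points of distinct nodes therefore use distinct centers, and at most $k$ nodes use two centers. If the base points of $(j,i)$ share a center $c$, they cost at least $(1-O^*(\eps))(2d^2+2|c-a_j(ih)|^2)$. By the upper bound, the nodes using two centers form a set $S$ of size exactly $k$, and there is no further center. Moreover, each $c\in C$ is within $O^*(\sqrt\eps)$ of the corresponding site $\bar c\in C_S$.

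Next, a helper point $\tilde b$ has the same nearest center as its base point $b$. To see this, consider $|\tilde b-b'|^2-|\tilde b-b|^2$, where $b'$ is a base point or a point $a_j(ih)$ with $(j,i)$ a node. It equals $|b-b'|^2$ if $b'$ is in the row of $b$. Otherwise it is at least $(h-2d)^2$, by Pythagoras' theorem if the spiral consists of two folds, and by Lemma~\ref{lem:pyth} if it does not. So the center of $b$ beats every other center by at least $d^2-O^*(\sqrt\eps)>0$.

The node points thus cost at least $\Phi+\frac12\sum_c|c-\bar c|^2$. The upper bound now gives $|c-\bar c|=O^*(\eps^2)$. As $|p_e|=O^*(1/\eps)$, we get $\dist(p_e,C)^2=\dist(p_e,C_S)^2+O^*(\eps)$, and the lower bound follows. \fin

\pf{Theorem \ref{thm:hard}} By Lemma~\ref{lem:witness}, up to $O^*(\eps)$, the sum $\sum_e\dist(p_e,C_S)^2$ equals $\sum_e\beta_e$ if $S$ is a vertex cover, and is at least $\sum_e\beta_e+d^2$ otherwise. By Proposition~\ref{prop:value}, for a large constant $a$, the optimum is below $\Phi+\eps^6(\sum_e\beta_e+d^2/4)$ if $G$ has a vertex cover of size $k$, and above $\Phi+\eps^6(\sum_e\beta_e+3d^2/4)$ if it has none.

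This gap is inverse polynomial in $n$, and all the weights and coordinates are polynomially bounded. Replace each point of weight $w$ by $Uw+O(1)$ distinct rational points of weight one, on the same line and within distance $1/U$. Optimal centers lie in the convex hull of the data, so the new optimum divided by $U$ differs from the old one by at most $n^{O(1)}/U$. A polynomial $U$ preserves the gap. The new points and a threshold can be computed by approximating the construction, and written with polynomially bounded numerators and a polynomially bounded common denominator. Example~\ref{ex:square} gives the last statement. \fin

\pf{Theorem \ref{thm:chain}} Use the same construction with $a_j(t)=(2j,t)$ and $p_j(t)=(2j+1,t)$, for a small constant $\kappa$. The conclusions of Lemma~\ref{lem:pyth} hold and no helper point is needed, so the proof of Theorem~\ref{thm:hard} applies. All the points have an integer abscissa and an ordinate in $[0,\kappa]$. In lexicographic order, each forward difference either points vertically upwards, or has abscissa at least $1$ and ordinate in $[-\kappa,\kappa]$. These directions span an angle of at most $\pi/2+\arctan\kappa<\alpha$. \fin

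\subsection*{Optimality properties}

\pf{Lemma \ref{lem:trace}} The affine function of $c$ has slope $-2x(c)$, and slopes decrease strictly along a lower envelope. Moreover,
\[
|c_{i+1}-o|^2-|c_i-o|^2=2\,(x(c_{i+1})-x(c_i))\,(p_i-o).
\]
This difference is first negative, then zero at most once, then positive. The bound follows. \fin

\pf{Proposition \ref{prop:pencil}} Sort $C$ by distance to the common point, or by abscissa along the common direction. The edges leaving a prefix all meet one level of this function, and Lemma~\ref{lem:trace} applies to every line. \fin

\pf{Lemma \ref{lem:pin}} Let $W$ be the weight of the cluster, and consider a group of weight $w$ and centroid $g$. Sending the whole cluster to $c'$ increases the cost by $W\delta^2$ and frees the center $c$. Placing this center at $g$ and sending the group to it saves $w|g-c'|^2$. The Voronoi cell of $c$ is convex, so it contains $g$, and $|g-c|\leqslant|g-c'|$. Optimality gives $w|g-c|^2\leqslant W\delta^2$.

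Hence $w\leqslant W/(2m)$ and $w|g-c|\leqslant W\delta^2/D$. The subset in $Q$ has weight $w_0\geqslant W/2$ and a centroid $g_0\in Q$. Since $c$ is the centroid of the cluster, $w_0(g_0-c)=-\sum w(g-c)$, the sum being over the groups. Thus $|g_0-c|\leqslant2m\delta^2/D$. \fin

\pf{Lemma \ref{lem:fine}} (a) Apply Lemma~\ref{lem:pin} to $c$ and to $c'$, with $Q=\ell(c)$, $D=D(c)/2$ and one group for each other line.

(b) Otherwise the annulus contains $\nu\to\infty$ centers at mutual distances at least $1$, and $R\to\infty$. Cut it into $\lceil\sqrt\nu\rceil$ equal sectors. One sector contains unboundedly many of these centers, hence two of them with $\delta=|c-c'|\to\infty$ and $\delta=o(R)$. We may assume that $c/R$ tends to a unit vector $u$. As $(c'-c)\cdot(c'+c)=O(R)$, the vector $c'-c$ is asymptotically perpendicular to $u$. Let $Q$ be a fixed strip of direction $u$ containing all the lines of $\A$ that have this direction. The other lines are at distance $\Omega(R)$ from $c$ and $c'$. By Lemma~\ref{lem:pin}, both centers are within $O(\delta^2/R)=o(\delta)$ of $Q$. So $c'-c$ is asymptotically parallel to $u$, a contradiction. \fin

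\pf{Lemma \ref{lem:run}} We use one observation three times. Suppose that a quantity is monotone along a run, and that its values at the edges of $F$ lie in $O(1)$ intervals of bounded length. By the pigeonhole principle, it varies by $o(1)$ on some subrun that still contains unboundedly many edges of $F$.

By Lemmas~\ref{lem:trace} and~\ref{lem:fine}(b), this applies to the abscissa. Let $o$ be the projection on $\mu$ of the first center of the subrun obtained. The observation applies next to $|c-o|$, on one of its two monotone parts. As $\dist(c,\mu)=|c-o|+o(1)$, all the $\hat c$ are now within $o(1)$ of a point $z$.

Suppose that $\dist(z,\mu)=\Omega(1)$. The direction of $p_i-z$ turns monotonically, so on a subrun it equals $e+o(1)$. The points $\hat c_i$ and $\hat c_{i+1}$ lie on a half-circle centered at $p_i$, in order of increasing abscissa. Their difference thus has direction $v+o(1)$, for a fixed $v\perp e$. If the number of side changes is bounded, keep the one-sided stretch with the most edges of $F$, and choose its side of $\mu$. This gives (ii).

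Away from the vertices, $D(c)=\Omega(1)$ by (\ref{eq:D}). In case (i), the nearest line is then $\mu$, and Lemma~\ref{lem:trace} gives the monotonicity. In case (ii), Lemma~\ref{lem:fine}(a) shows that the centers with $\hat c=c$ are within $o(1)$ of one line $\ell$, which is parallel to $v$. If there are other centers, they are likewise within $o(1)$ of a line $\ell'$, with $\sigma\ell'$ parallel to $v$. The parallel lines $\ell$ and $\sigma\ell'$ are at distance $o(1)$ and belong to a fixed finite family, so they coincide. The projections are strictly monotone because $\ell$ is parallel to $v$. \fin

\pf{Lemma \ref{lem:grid}} Join $\ell$ and $\ell'$ when $\ell'=\sigma_\mu\ell$ for some $\mu\in\A$. Reflections in rational lines are rational maps. By transporting a rational direction vector along a spanning tree of each component, we get rational direction vectors $e_\ell$ that have equal lengths within a component. Parametrize $\ell$ by $o_\ell+te_\ell$, with $o_\ell$ rational. Each reflection in (G2) now reads $t\mapsto\pm t+t_0$ with $t_0$ rational, and the finitely many points in (G1) have rational parameters. Take for $Z_\ell$ the points with $t\in\frac1L\ZZ$, where $L$ is a large common denominator. \fin

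\pf{Proposition \ref{prop:annulus}} Suppose that unboundedly many such edges, on the trace of some $\mu$, meet a level $\theta$. Take the run of Lemma~\ref{lem:run}. Either it stays at distance $\Omega(1)$ from the vertices, or, after choosing the appropriate side of $\mu$, the points $\hat c$ converge to a vertex $O$. Write $\hat\ell(c)=\ell(c)$ if $\hat c=c$, and $\hat\ell(c)=\sigma\ell(c)$ otherwise.

We claim that there is a set $Y$ of $O(1)$ points, lying on all the lines $\hat\ell(c)$, such that $\tau(c)=\dist(\hat c,Y)$ along the run. Away from the vertices, this follows from Lemma~\ref{lem:run} and (G2), with $Y$ the points of $Z_\ell$ near $z$. Near a vertex $O$, take $Y=\{O\}$. A center tending to $O$ has its nearest line through $O$, so $\tau(c)=|c-O|$ by (G1). If centers tend to $\sigma O\neq O$, there are unboundedly many of them. Lemma~\ref{lem:fine}(a) then forces $\sigma O$ to lie on a line of $\A$, and (G1) gives $\tau(c)=|c-\sigma O|=|\hat c-O|$. This proves the claim.

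An edge meeting level $\theta$ of a minimum of functions meets level $\theta$ of one of them. So, for some $O\in Y$, unboundedly many edges of the run meet level $\theta$ of $|\hat c-O|$. In case (i), $O\in\mu$ and $|\hat c-O|=|c-O|$, which contradicts Lemma~\ref{lem:trace}.

In case (ii), all the chords of the polygonal path through the $\hat c$ have direction $v+o(1)$. This path meets the circle of center $O$ and radius $\theta$ in unboundedly many points, so $\theta>0$. Let $y,y',y''$ be the first, an intermediate and the last of these points. The angle of this inscribed triangle at $y'$ tends to $\pi$. By the law of sines $|y-y''|=o(\theta)$, so $v$ is asymptotically tangent to the circle at $y$.

Between $y$ and $y''$, we find two centers $c,c'$ on the same side of $\mu$, with $\hat c$ and $\hat c'$ within $o(\theta)$ of $y$. We have $D(c)=\Omega(\theta)$ by (\ref{eq:D}). Indeed, away from the vertices $\theta=O(1)$; near a vertex $\theta\to0$, and $c$ is at distance at least $\theta/2$ from every vertex. By Lemma~\ref{lem:fine}(a), the line $\hat\ell(c)$ passes within $o(\theta)$ of $y$ and is asymptotically parallel to $v$. But this line contains $O$, so $v$ is asymptotically radial, a contradiction. \fin

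\pf{Proposition \ref{prop:cut}} Let $T_0$ be the diameter of $\Delta$. A reflection in a line of $\A$ changes norms by at most $T_0$.

A \emph{tile} is an open interval between consecutive grid points that is contained in a ray. Its \emph{radius} $|I|$ is the norm of its midpoint. A center $c$ is \emph{attached} to a tile $I\subset\ell(c)$ if it is within $\eta$ of $\ell(c)$ and projects into $I$. The tile is then \emph{occupied}.

Let $r\to r'$ be a step with reflection $\sigma$, and let $I\subset r$ and $\sigma I\subset r'$ be occupied tiles. An \emph{obstacle} to this pair is an occupied tile $J$, on a ray strictly between $r$ and $r'$, such that:
\begin{itemize}
\item[$\bullet$] for a wedge or a fold, $||J|-|I||\leqslant2mT_0$;
\item[$\bullet$] for a strip, $J$ is the orthogonal projection of $I$ on that ray.
\end{itemize}
If there is no obstacle, we draw a \emph{link} from $I$ to $\sigma I$.

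\smallskip\noindent\emph{Claim 1. Each connected component of the link graph has at most $3m$ tiles.}

There is at most one step from a ray $r$ to a ray $r'$. Indeed, the mirror of a strip or a wedge is determined by $r$ and $r'$, and two different mirrors folding the same line would give a spiral. Suppose that two links leave $I$, or that two links enter $I$. Their other ends lie on distinct rays, one of which is strictly between the rays of the other link. The tile on this ray is an obstacle to that link. (If the longer step is a strip, so is the shorter one.) Thus every component is a directed path or cycle.

Suppose that $I_0,\dots,I_{3m}$ is a directed path of distinct tiles. There cannot be $m$ consecutive strips, so for some $i<m$ the link $I_iI_{i+1}$ uses a wedge or a fold $r\to r'$. Each step advances in the cyclic order of the $2m$ rays. Let $I_jI_{j+1}$ be the first later link that reaches or passes $r$; then $j+1\leqslant i+2m$. Suppose that it passes $r$. If it is a wedge or a fold, $I_i$ is an obstacle to it. If it is a strip, the ray of $I_{j+1}$ has the direction of $r$ and lies on its left, so $I_{j+1}$ is an obstacle to $I_iI_{i+1}$. Therefore the path returns to $r$ after exactly one turn. This closed sequence is not a spiral, so $I_{j+1}=I_i$, a contradiction. Claim 1 is proved.

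\smallskip
Call an edge \emph{good} if its ends are attached to the same tile or to two linked tiles, and \emph{bad} otherwise.

\smallskip\noindent\emph{Claim 2. For fixed $T$ and all large enough $R$, only $O(1)$ bad edges have both ends in $\{R\leqslant|x|\leqslant R+T\}$.}

Otherwise there is a sequence with $R\to\infty$ and unboundedly many bad edges on the trace of some $\mu$. Take the run of Lemma~\ref{lem:run}, which is far from the vertices. The projections of the $\hat c$ on $\ell$ are strictly monotone and vary by $o(1)$. On a subrun with unboundedly many bad edges, they all lie in one tile $I$ of a ray $r$. Each center of this subrun is attached to $I$ or to $\sigma I$. Hence $\ell\neq\mu$, we are in case (ii), and every bad edge changes side. We obtain a contradiction by showing that $I$ and $\sigma I$ are linked.

Let $p$ be the breakpoint of a bad edge. Let $B$ be the open disc centered at $p$ with the two ends of this edge on its boundary; it contains no center. The vector $p-z$ is asymptotically normal to $\ell$. Exchanging the two sides of $\mu$ if necessary, we may assume that $p$ is on the left of $r$. Put $r'=\sigma r$. Since $p\in\mu$, the pair $r\to r'$ is a strip if $\mu$ is parallel to $\ell$, and a wedge if $\mu$ is oblique to $\ell$. If $\mu\perp\ell$, it is a fold provided that $\ell$ is braced.

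\emph{If $\mu\perp\ell$, then $\ell$ is braced.} Suppose not. Take $\mu$ as the $x$-axis and $\ell$ as the $y$-axis. Orient them so that the breakpoints of the run have positive abscissa and all the lines other than $\ell$ have finite slopes $\geqslant0$. On these lines, $x\leqslant0$ implies $y\leqslant O(1)$, and $x>0$ implies $y\geqslant-O(1)$. Along the run, $x=o(1)$ and $|y|=R+O(1)$. Both $x$ and $|y|$ increase, and the increments of $x$ are negligible compared with those of $|y|$. As the run changes side unboundedly often, it contains, in this order, two centers $a',a$ above $\mu$ and two centers $b',b$ below $\mu$.

A point $q$ in the cluster of $a$ satisfies $(q-\frac{a+a'}2)\cdot(a-a')\geqslant0$. This fails for every point with $x\leqslant0$ on a line other than $\ell$. The cluster of $a$ thus lies in $\{x\geqslant0\}$, and $0\leqslant x(a)<x(b')$.

Write $b-b'=(\xi,-\zeta)$, with $0<\xi\leqslant\zeta=o(1)$. A point $q$ in the cluster of $b$ satisfies $(q-\frac{b+b'}2)\cdot(b-b')\geqslant0$. If $x(q)>0$, this gives $x(q)-x(b)\geqslant R\zeta/(3\xi)$. Apply Lemma~\ref{lem:pin} with $Q=\{x\leqslant0\}$, $D=R\zeta/(3\xi)$ and $\delta^2\leqslant2\zeta^2$. We get $x(b)\leqslant12m\xi\zeta/R<\xi$. But $x(b)=x(b')+\xi>\xi$, a contradiction. So $r\to r'$ is a step in every case.

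\emph{There is no obstacle.} Suppose that a center $c$ is attached to an obstacle on a ray $r''$. We show that $c\in B$, which is impossible.
\begin{itemize}
\item[$\bullet$] The step is a strip. Up to $o(1)$, $B$ is the disc with diameter $[z,\sigma z]$. The center $c$ is within $2\eta+o(1)$ of the point where $r''$ crosses this diameter, and this point is at distance at least $10\eta-o(1)$ from both its ends.
\item[$\bullet$] The step is a wedge or a fold, and $r''$ has the direction of $r$. Then $|c-z|=O(1)$, and $c$ lies on the left of $r$ at distance at least $9\eta$. The radius of $B$ tends to infinity, so, seen from $z$, the disc $B$ tends to the left half-plane of $r$. The case where $r''$ has the direction of $r'$ is symmetric.
\item[$\bullet$] The direction of $r''$ is strictly between those of $r$ and $r'$. Scale by $1/R$. Then $c$ tends to a point of the open arc of the unit circle between these two directions. The disc $B$ tends to the open disc tangent to the two corresponding half-lines at their unit points, or to an open half-plane for a fold. This limit contains the open arc.
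\end{itemize}
Hence $I$ and $\sigma I$ are linked, and Claim 2 is proved.

\smallskip
If $c$ is attached to a tile, let $\rho(c)$ be the least radius in the component of this tile. Otherwise let $\rho(c)=|c|$. By Claim 1, $|\rho(c)-|c||\leqslant T_1:=3mT_0+2\eta$. The two ends of a good edge have the same value of $\rho$.

Let $cc'$ be an edge of the trace of $\mu$ with $\rho(c)<R\leqslant\rho(c')$; it is bad. Fix $o\in\mu\cap\Delta$ and put $T_2=T_0+T_1$. Then $|c-o|\leqslant R+T_2$ and $|c'-o|\geqslant R-T_2$. Either the edge meets one of the two levels $R\pm T_2$ of the distance to $o$, or both its ends are at a distance from $o$ between these levels. Lemma~\ref{lem:trace} bounds the number of edges of the first kind. For $R$ large, Claim 2 bounds the number of edges of the second kind. \fin

\pf{Proposition \ref{prop:width}} We may take $R_1$ to be an integer. Define the \emph{layer} of $c$ as $\max(R_1,\lfloor\rho(c)\rfloor)$. Each layer lies in an annulus of constant width $R_1+1+2T_1$. Sort $C$ by layer, and then by $\tau$. Consider a prefix whose last center $c^*$ is in layer $j$, and an edge $cc'$ leaving it, with $c$ in the prefix. If $c$ is in an earlier layer, then $\rho(c)<j\leqslant\rho(c')$. If $c'$ is in a later layer, then $\rho(c)<j+1\leqslant\rho(c')$. Otherwise both ends are in layer $j$, and the edge meets level $\tau(c^*)$ of $\tau$. Propositions~\ref{prop:cut} and~\ref{prop:annulus} bound the three counts. \fin

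\subsection*{Algorithmic results}

\pf{Lemma \ref{lem:gamma}} For a given center $c$, it is optimal to discard the $j$ largest values of $w(x)|x-c|^2$. These values are affine functions of $(c,|c|^2)\in\RR^3$. The $O(N^2)$ rational planes on which two different such functions agree define $O(N^6)$ open cells, which can be enumerated in polynomial time \cite{eos}. Each cell gives a ranking of $P$. For each ranking, discard the $j$ largest terms and evaluate the remaining points at their centroid. A cell whose closure contains $(c,|c|^2)$ for an optimal $c$ gives the optimum. \fin

\pf{Proposition \ref{prop:dp}} The running time follows from Lemma~\ref{lem:gamma} and from the size of $\mathcal X$. Every finite value $O_{X,k,j}$ is the cost of a clustering of $X$ with at most $k$ clusters and at most $j$ outliers. So $O_{E,K,M}$ is at least the optimum.

Conversely, take an ordering of width at most $b$ of an optimal $C$, and let $X_k$ be the union of the first $k$ blocks. Suppose that $X_k$ separates two consecutive points $x<x'$ of a line. Then some edge of this trace leaves the prefix and has its breakpoint in $[x,x')$. Distinct pairs give distinct edges, so $X_k$ is $b$-simple. Algorithm 1 considers the chain $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_K=E$, with the optimal number of outliers in each block. Its value is at most the optimum. \fin

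\pf{Theorem \ref{thm:main}} Combine Propositions~\ref{prop:width} and~\ref{prop:dp} with Theorem~\ref{thm:hard}. For $m=1$, use Proposition~\ref{prop:pencil} in place of Proposition~\ref{prop:width}. \fin

\pf{Corollary \ref{cor}} (a) A strip or a wedge involves three distinct lines, which are parallel or concurrent. Three parallel lines have no closed sequence of steps. With three concurrent lines, all the reflections fix the common point, so $s=0$. A spiral would thus consist of two folds of one line $\ell$, with distinct mirrors. But then both other lines are perpendicular to $\ell$, and $\ell$ is not braced. So there is no spiral.

(b) Such a set of lines has no step.

(c) Let $\A$ be the set of supporting lines. All the centers lie in a fixed disc, which is an annulus with $R=0$. By Proposition~\ref{prop:annulus} (or Proposition~\ref{prop:pencil} if $m=1$), the width is bounded, and Proposition~\ref{prop:dp} applies.

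(d) This follows from Propositions~\ref{prop:pencil} and~\ref{prop:dp}, as the bound $4m$ does not depend on the position of the lines. \fin

\end{document}
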